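# Two-sided convergence estimates for lower order preconditioning of sixth order compact approximations of the Helmholtz equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study GMRES and a stationary iteration for the sixth order compact approximation of the Helmholtz equation with a constant real wavenumber $k$, preconditioned by the second order scheme. For the nonresonant 1D Dirichlet problem, Gryazin proved a residual reduction of $O(h^2)$ per iteration. In 3D he obtained only the factor $3/4$, although his computations accelerated under grid refinement.

For fixed nonresonant $k$ and fine grids, we improve the 1D bound for $n$ GMRES steps to $C\sqrt n\,(k^4h^2/192)^n/(n!)^2$. This is sharp up to a factor $O(n)$ when $n\le h^{-2/3}$. In the unit cube with Dirichlet or Neumann sides, we prove the factor $O(h^2)$ per iteration for data of bounded horizontal frequency. Sommerfeld-like conditions are allowed at the top and bottom. For them, after a scalar normalization of the boundary equations, the estimate has a prefactor $(kh)^{-1/2}$, is explicit in $k\ge1$, and needs neither nonresonance nor diagonalizability. We also show that no positive power of $h$ is gained uniformly over all data.

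For the nonresonant 3D Dirichlet problem with a smooth source of finite edge index $\nu$, the relative GMRES residual on fine grids lies between $c^nh^{\min(2n,\nu)}$ and $C6^{-n}h^{\min(2n,\nu)}$ for $n\le c/h$. The index $\nu$ is an odd integer determined by the derivatives of the source on the edges of the cube.

**Keywords:** Compact finite-difference schemes · GMRES · preconditioning · defect correction · Sommerfeld-like boundary conditions

## 1 Introduction

A solver written for a lower order discretization can be reused as a preconditioner for a more accurate one. This idea goes back at least to Orszag [13]. Gryazin [8] applied it to the sixth order compact scheme of Sutmann [14], using FFT-based preconditioners of the kind analyzed by Elman and O'Leary [4]. He found that the iteration count falls as the grid is refined. The purpose of this paper is to determine how fast it falls.

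The model problem is
$$\nabla^2u+k^2u=f\quad\text{in }\Omega=(0,1)^3,\tag{1}$$
where $k>0$ is constant. Each of the four vertical sides carries a homogeneous Dirichlet or Neumann condition. The top and the bottom each carry one of these conditions or the Sommerfeld-like condition $u_n-\mathrm iku=0$.

Let $A$ and $A_p$ be the sixth and second order matrices on a grid of step $h$, and let $r_n$ be the $n$th residual of the right preconditioned iteration. For the 1D Dirichlet problem, Theorem 3 of [8] gives
$$\|r_n\|\le\Big(\frac{k^4h^2}{12\delta_0}\Big)^n\|r_0\|,\tag{2}$$
where $\delta_0$ is a lower bound for the distance from $k^2$ to the discrete spectrum. For the 3D Dirichlet problem, [8] gives $\|r_n\|\le(3/4)^n\|r_0\|$. The acceleration observed in 3D is left unexplained there, and the other boundary conditions are studied only numerically. Gryazin, Gonzales and Li [9, Theorem 3.3] recently extended the geometric estimate (2) to schemes of every even order, again for the 1D Dirichlet problem. Separable compact systems can also be solved directly [6], but our subject is the convergence of the iteration.

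We prove four results.

1. In 1D, for fixed nonresonant $k$ and fine grids, we find the worst-case GMRES residual at every step up to a power of $n$ (Theorem 1). This also covers the schemes of [9].
2. In 3D, an estimate of the form (2) holds for data of bounded horizontal frequency, with no smoothness in $z$ (Theorem 2). With a Sommerfeld-like face, $k\ge1$ and normalized boundary equations, the assumption involving $\delta_0$ disappears, at the cost of a prefactor $(kh)^{-1/2}$.
3. Some restriction on the data is necessary. For fixed $k$ as above, the worst-case 3D residual tends to $1/T_n(34/11)$ as $h\to0$, where $T_n$ is the Chebyshev polynomial (Theorem 3).
4. For the nonresonant 3D Dirichlet problem and a smooth source of finite edge index $\nu$, the $n$th residual has the exact order $h^{\min(2n,\nu)}$. With Dirichlet sides and any top and bottom conditions, it has the exact order $h$ if the source is nonzero somewhere on a vertical edge (Theorem 4).

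Several ingredients are classical. Superlinear convergence for compact perturbations of the identity is treated by Winther [17] and Moret [12]; see [2] for the role of discrete orthogonal polynomials and [5] for recent bounds in terms of Laplace eigenvalues. Eliminating the outlying eigenvalues one by one leads, in the limit $h\to0$, to the constant $12\pi^2$ where Theorem 1 has the optimal $192$. The polynomials that we use instead are discrete relatives of the Lommel polynomials [16, §9.6]. The gain of $h^2$ per step on sufficiently regular errors is the usual mechanism of defect correction [1, 3, 10]. Theorem 4 locates exactly where this gain stops, and shows that GMRES cannot pass that point. Lemma 2 is a discrete counterpart of a stability bound of Han and Michelle [11, Theorem 2.6].

Section 2 treats the 1D problem and Section 3 the 3D problems. Section 4 applies the results to test problems, including the Dirichlet test of [8].

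## 2 The one-dimensional model problem

Throughout the paper,
$$h=1/N,\quad N\ge4,\quad \theta=kh\le\pi/5,\quad t=\theta^2,\quad E=AA_p^{-1}-I.$$
We write $\delta_x^2$ for the central second difference. The letters $c,C$ denote positive constants that may change from line to line.

A *residual polynomial* is a polynomial $p$ with $p(0)=1$. At step $n$, GMRES minimizes $\|p(I+E)r_0\|$ over residual polynomials of degree at most $n$. We denote by $W_n$ the maximum of its ratio $\|r_n\|/\|r_0\|$ over $r_0\ne0$. The Simplified Krylov Subspace (SKS) method of [8] is $U^{(n+1)}=U^{(n)}+A_p^{-1}r_n$, so that $r_n=(-E)^nr_0$. Upper bounds for SKS therefore hold for GMRES, and lower bounds for GMRES hold for SKS.

Let $L=-\delta_x^2$ on the nodes $lh$, $1\le l<N$, with zero boundary values and the inner product $\langle u,v\rangle=h\sum u_l\bar v_l$. Its orthonormal eigenvectors and its eigenvalues are
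$$\phi_j=\sqrt2\sin(j\pi x),\qquad \lambda_j=4h^{-2}\sin^2(j\pi h/2)\in[4j^2,\pi^2j^2],\qquad 1\le j<N.$$
The 1D matrices of [8], divided by $h^2$, are given by $-h^2A=(1-t^2/360)h^2L-t+t^2/12$ and $-h^2A_p=h^2L-t$. Hence
$$AA_p^{-1}=\alpha\big(I+\varepsilon(L-k^2)^{-1}\big),\qquad \alpha\ne0,\qquad \Big(1-\frac t{30}\Big)\frac{k^4h^2}{12}\le\varepsilon\le\frac{k^4h^2}{12},\tag{3}$$
with $\alpha=1-t^2/360$ and $\varepsilon=k^4h^2(1-t/30)/(12\alpha)$. The schemes of order $2r\ge4$ in [9] also satisfy (3), with $\alpha=1$ and $\varepsilon=2h^{-2}\sum_{j=2}^r(-t)^j/(2j)!$.

For $0\le m\le N-2$ define
$$G_m=\frac1{(4m+1)!!\,\sqrt{4m+3}}\prod_{s=-2m-2}^{2m}\Big(1+\frac{sh}2\Big)^{1/2}.\tag{4}$$

**Theorem 1.** *Assume (3), $\min_j|\lambda_j-k^2|\ge\delta_0>0$ and $k^4h^2\le6\delta_0$. With constants depending only on $k$ and $\delta_0$,*
$$c\,\varepsilon^nG_n\le W_n\le C\,\varepsilon^nG_{n-1}/n,\qquad 1\le n\le N-2,\tag{5}$$
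*and the two sides differ by a factor $O(n^2)$. In particular,*
$$\frac{c}{\sqrt n\,(n!)^2}\Big(\frac{k^4h^2}{192}\Big)^n\le W_n\le\frac{C\sqrt n}{(n!)^2}\Big(\frac{k^4h^2}{192}\Big)^n,\tag{6}$$
*where the upper bound holds for all $n\ge1$ and the lower bound for $1\le n\le h^{-2/3}$.*

The last hypothesis says that the factor in (2) is at most $1/2$.

Put $\kappa=k^2-\varepsilon$ and $y_j=1/\lambda_j$. Then $0<\kappa<k^2$ and $|\lambda_j-\kappa|\ge\delta_0/2$. For the grid function $x$, the vector $Lx$ equals $h^{-2}$ at the last node and vanishes elsewhere. Thus $\hat x_j=\langle x,\phi_j\rangle$ satisfies
$$\hat x_j^2=\tfrac12h^2\cot^2(j\pi h/2)=2\,(y_j-h^2/4)\le j^{-2}.\tag{7}$$
For $0\le m\le N-2$, let $Q_m$ be the monic orthogonal polynomial of degree $m$ for the nodes $y_j$ and weights $\hat x_j^2$. Put $P_m(\lambda)=\lambda^mQ_m(1/\lambda)$ and $u_{mj}=\hat x_jQ_m(y_j)/G_m$.

**Lemma 1.** *Under the assumptions of Theorem 1:*

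1. *$\sum_ju_{mj}^2=1$, and $(2m+1)!\,G_m$ is nonincreasing in $m$;*
2. *$|u_{mj}|\le\beta_{mj}:=\min\{1,\sqrt2(\pi j)^{2m+1}/(2m+1)!\}$;*
3. *$|P_m(\kappa)|\le C$ for all $m$, and $|P_m(\kappa)|\ge c$ for $m\ge m_0(k,\delta_0)$.*

*Proof.* Let $q$ be an odd polynomial of degree $2m-1$. The equation $-\delta_x^2\tilde q=q$ has an odd polynomial solution of degree $2m+1$, and adding a multiple of $x$ makes it vanish at $x=1$. Its leading coefficient is that of $q$ times $-1/(2m(2m+1))$. Thus $L^{-m}x$ is an odd polynomial with leading term $(-1)^mx^{2m+1}/(2m+1)!$, and
$$Q_m(L^{-1})x=(-1)^mq_m/(2m+1)!,$$
where $q_m$ is the monic odd polynomial of degree $2m+1$ that is orthogonal to all odd polynomials of lower degree.

By symmetry, $q_m$ is the monic discrete Chebyshev polynomial for the $2N-1$ points $lh$, $|l|<N$. On $M$ points with unit spacing, the monic discrete Chebyshev polynomial of degree $r$ has the sum of squares [15, §2.8]
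$$\frac{(r!)^4}{(2r)!\,(2r+1)!}\prod_{s=-r}^r(M+s).$$
Take $r=2m+1$ and $M=2N-1$, and multiply by $h^{2r+1}/2$. This gives $\|q_m\|=(2m+1)!\,G_m$. Minimality of the norm gives $\|q_{m+1}\|\le\|x^2q_m\|\le\|q_m\|$, which proves 1.

Let $\Pi$ be the orthogonal projector onto the odd polynomials of degree less than $2m$. Taylor's formula for the sine gives $\|(I-\Pi)\phi_j\|\le\beta_{mj}$. Since $\Pi q_m=0$, statement 2 follows.

The zeros $z_1\ge\dots\ge z_m$ of $Q_m$ are the eigenvalues of the compression of $L^{-1}$ to the range of $\Pi$. So $0<z_i\le y_i\le1/(4i^2)$, and $P_m(\kappa)=\prod_i(1-\kappa z_i)$ is bounded. The product of the factors with $i>k$ is also bounded below. By Weyl's inequality,
$$y_i-z_i\le2\|(I-\Pi)L^{-1}\|\le\tfrac12\Big(\sum_{j\ge1}j^{-4}\beta_{mj}^2\Big)^{1/2}.$$
The right side is independent of $h$ and tends to zero as $m\to\infty$. Since $|1-\kappa y_i|\ge\delta_0/(2k^2+\delta_0)$, the factors with $i\le k$ are bounded away from zero for $m\ge m_0$. ∎

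*Proof of Theorem 1.* For a Hermitian matrix, the worst-case GMRES ratio is the minimum, over residual polynomials, of the maximum modulus on the spectrum [7]. The eigenvalues in (3) are $\alpha(\lambda_j-\kappa)/(\lambda_j-k^2)$. A change of variable gives
$$W_n=\varepsilon^nM_n,\qquad M_n=\min_{\deg P\le n,\ P(\kappa)=1}\ \max_j\frac{|P(\lambda_j)|}{|\lambda_j-k^2|^n}.\tag{8}$$

For the upper bound, first let $n$ exceed a sufficiently large $n_0(k,\delta_0)$. Take $P$ proportional to $(1-h^2\lambda/4)P_{n-1}(\lambda)$. By (7) and Lemma 1,
$$M_n\le CG_{n-1}\max_j\ j^{-1}\beta_{n-1,j}\,|1-k^2y_j|^{-n}.$$
We have $|1-k^2y_j|^{-1}\le K:=1+k^2/\delta_0$. If $j\le n/(2e\pi K)$, then $\beta_{n-1,j}\le\sqrt2(2K)^{1-2n}$, and the expression being maximized is $O(4^{-n})$. For larger $j$ we have $k^2y_j=O(n^{-2})$, and the expression is $O(1/n)$. For $n\le n_0$, take $P=1$ and note that $G_{n-1}\ge c$.

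For the lower bound, let $P$ be optimal in (8), and expand $Q(y)=y^nP(1/y)=\sum_{m\le n}c_mQ_m(y)$. Then
$$c_mG_m=\sum_j\hat x_jQ(y_j)u_{mj},\qquad |Q(y_j)|\le M_n|1-k^2y_j|^n.$$
The terms with $j>k$ contribute at most $M_n$, by the Cauchy–Schwarz inequality. Those with $j\le k$ contribute at most $M_nC^n/(2m+1)!$, by Lemma 1. Now use $1=P(\kappa)=\sum_mc_m\kappa^{n-m}P_m(\kappa)$ and $G_n/G_m\le(2m+1)!/(2n+1)!$ to obtain
$$G_n\le CM_n\sum_{m=0}^nk^{2(n-m)}\Big(\frac1{(2n-2m)!}+\frac{C^n}{(2n+1)!}\Big)\le CM_n.$$
This proves (5). Since $h\le1/(n+2)$, formula (4) gives $G_{n-1}\le Cn^3G_n$.

Finally,
$$(4n+1)!!=16^n(n!)^2\prod_{s=1}^n\Big(1-\frac1{16s^2}\Big),$$
and the last product lies between two positive constants. Pairing $s$ with $-s$ shows that the product in (4) is at most one, and that it is bounded below when $m^3h^2\le1$. Together with $W_n=0$ for $n\ge N-1$, this proves (6). ∎

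## 3 Three dimensional problems

### 3.1 The compact scheme and the preconditioner

The unknowns are the values at the grid nodes that do not lie on a Dirichlet face. We use the inner product of the trapezoidal rule. For the Dirichlet problem it is a multiple of the Euclidean one. In the other cases, the residual inequalities below carry over to Euclidean GMRES with an extra factor of at most $2^{3/2}$.

Let $X_1,X_2,X_3$ be $-h^2\delta_x^2,-h^2\delta_y^2,-h^2\delta_z^2$, with zero values on Dirichlet faces and even reflection at all other faces. These operators commute and are self-adjoint. Their eigenvalues $a_1,a_2,a_3$ lie in $[0,4]$ and become dense there as $h\to0$. Put
$$e_1=a_1+a_2+a_3,\qquad e_2=a_1a_2+a_1a_3+a_2a_3,\qquad e_3=a_1a_2a_3,$$
$$b=\frac16\Big(1+\frac t{30}\Big),\qquad \tau=t-\frac{t^2}{12}+\frac{t^3}{360}.$$
If there is no Sommerfeld-like face, the matrices $-h^2A$ and $-h^2A_p$ of [8, 14] are the following polynomials evaluated at $X_1,X_2,X_3$:
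$$e_1-be_2+\frac{e_3}{30}-\tau\qquad\text{and}\qquad e_1-t.\tag{9}$$
At interior nodes, the right-hand side of $AU=F$ is
$$\tilde f=f+\frac{h^2}{12}(\nabla^2-k^2)f+\frac{h^4}{360}(\nabla^4-k^2\nabla^2+k^4)f+\frac{h^4}{90}(f_{xxyy}+f_{xxzz}+f_{yyzz}).\tag{10}$$

We will compare $E$ with the self-adjoint operator
$$E_0=-g(X_1,X_2,X_3),\qquad g=\frac{e_2/6-e_3/30}{e_1},\qquad g(0)=0.$$
On $[0,4]^3\setminus\{0\}$, for all $p\ne q$,
$$0\le g\le\frac{e_2}{6e_1},\qquad \frac{e_2}{e_1}\le\min\Big\{\frac{e_1}3,\ a_p+a_q\Big\},\qquad g\le\frac{22}{45}=g(4,4,4).\tag{11}$$
Nonnegativity follows from $e_3\le4e_2/3$. For the last inequality, note that $22e_1/45-e_2/6+e_3/30$ is affine in each variable. Its values at the vertices of $[0,4]^3$ are $0$, $88/45$, $56/45$ and $0$.

### 3.2 Sommerfeld-like boundary conditions

In this subsection $k\ge1$, at least one of the faces $z=0$, $z=1$ is Sommerfeld-like, and all constants are absolute. Expansion in the eigenvectors of $X_1$ and $X_2$ splits $A$ and $A_p$ into mutually orthogonal blocks. Fix one such horizontal mode and put
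$$\sigma=a_1+a_2,\quad v=\sigma+t,\quad \mu=t-\sigma,\quad \gamma=1-b\sigma+\frac{a_1a_2}{30},\quad w=\sigma-ba_1a_2-\tau.$$
The first polynomial in (9) is then $\gamma a_3+w$.

At a Sommerfeld-like bottom face, the preconditioner eliminates the ghost value by $U_{-1}=U_1+2\mathrm i\theta U_0$. The top face is treated by reflection. If $B$ is the projector onto the Sommerfeld-like end nodes, then
$$-h^2A_p=Z-\mu,\qquad Z=X_3-2\mathrm i\theta B.$$

After collecting terms, the homogeneous part of the sixth order closure of [8, §3.2.2] reads
$$\gamma U_{-1}=e^{2\mathrm i\theta}(\gamma-m)U_1+e^{\mathrm i\theta}mU_0,\qquad m=\frac{2\mathrm i}{1+\mathrm i\xi}\Big(\xi+\frac{2\theta}3\Big(\frac1{60}-\mu_1\Big)\sigma\Big),\tag{12}$$
where
$$\xi=\frac{2\theta}3\Big(1+\frac{2t}{15}\Big),\qquad \mu_1=\frac{\mathrm i\theta/90+b(1+\mathrm i\xi)}{1+2\mathrm i\theta/3}.$$
After eliminating the ghost values, we divide all sixth order equations on a Sommerfeld-like face by the scalar
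$$s=\frac12\Big(1+e^{2\mathrm i\theta}\,\frac{1-\mathrm i\xi}{1+\mathrm i\xi}\Big)=1+O(\theta),\qquad |s|=\cos(\theta-\arctan\xi)\ge\cos\frac\pi5.\tag{13}$$
This normalization does not change the discrete solution. From now on $A$ denotes the normalized matrix.

**Lemma 2.** *The inverse $R=(Z-\mu)^{-1}$ exists, and*
$$\|R\|\le\frac{7k}{\max(h^2,|\mu|)},\qquad \|BR\|^2=\|RB\|^2\le\frac{\|R\|}\theta,\qquad \|BRB\|\le\frac1\theta.$$
*If $\mu<0$, then also $\|R\|\le1/|\mu|$.*

*Proof.* We may assume that the face $z=0$ is Sommerfeld-like. We omit the factor $h$ from the inner product, so that its weights sum to at most $N$. Let $(Z-\mu)u=y$. The imaginary and real parts of $\langle y,u\rangle$ give
$$\theta|u_0|^2\le2\theta\|Bu\|^2\le|\langle y,u\rangle|,\qquad \sum_{l=0}^{N-1}|u_{l+1}-u_l|^2-\mu\|u\|^2\le|\langle y,u\rangle|.\tag{14}$$

Let $\mu\le0$. Then $|\mu|\,\|u\|\le\|y\|$. Since $1/\theta\le N$, summing differences gives $|u_l|\le2(N\|y\|\|u\|)^{1/2}$. Hence $\|u\|\le4N^2\|y\|$.

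Let $0<\mu\le t$. Write $\mu=2-2\cos\varphi$ with $0<\varphi<\pi/2$. Solving the recurrence from $l=0$ gives
$$u_l=\Big(\cos l\varphi-\mathrm i\theta\frac{\sin l\varphi}{\sin\varphi}\Big)u_0-\frac{\sin l\varphi}{2\sin\varphi}\,y_0-\sum_{j=1}^{l-1}\frac{\sin(l-j)\varphi}{\sin\varphi}\,y_j.$$
The quotients of sines are bounded in modulus by $S=\min(N,1/\sin\varphi)$, and $\theta S\ge1$. Therefore, by (14),
$$\|u\|\le2\sqrt N\,\theta S|u_0|+NS\|y\|\le2S(k\|y\|\|u\|)^{1/2}+kS^2\|y\|.$$
It follows that $\|u\|\le6kS^2\|y\|$. Since $\sin^2\varphi=\mu(1-\mu/4)\ge0.9\mu$, the bound on $R$ is proved.

The bounds on $BR$ and $BRB$ follow from the first part of (14). Finally, $R^*=\overline R$, so $\|RB\|=\|BR\|$. ∎

**Lemma 3.** *On each horizontal mode,*
$$E=(\gamma-1)I+\beta R+B(\eta_1I+\zeta_1R),\qquad \beta=t-\tau-ba_1a_2+(\gamma-1)\mu,\tag{15}$$
*where $|\gamma-1|\le Cv$, $|\beta|\le Cv^2$ and $|\eta_1|+|\zeta_1|\le C\theta v$.*

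*Proof.* Put $\eta=\frac12\big(e^{2\mathrm i\theta}(\gamma-m)-\gamma\big)=O(\theta)$. Before normalization, the bottom row of $-h^2AU$ is $\gamma(2U_0-U_1-U_{-1})+wU_0$. By (12) it equals
$$\gamma(ZU)_0+wU_0-2\eta(U_1-e^{-\mathrm i\theta}U_0)+2\mathrm i\gamma(\theta-\sin\theta)U_0.$$
Substitute $U_1=(1-\mathrm i\theta)U_0-\frac12(ZU)_0$. The row becomes $(\gamma+\eta)(ZU)_0+(w+\zeta)U_0$, where
$$\zeta=2\eta(e^{-\mathrm i\theta}-1+\mathrm i\theta)+2\mathrm i\gamma(\theta-\sin\theta)=O(\theta^3).$$

Let $\eta_0$ and $m_0$ be the values of $\eta$ and $m$ at $a_1=a_2=0$. Then $s=1+\eta_0$, and
$$\eta-\eta_0\gamma=-\tfrac12e^{2\mathrm i\theta}(m-m_0\gamma)=O(\theta\sigma).$$
Division by $s$ therefore gives $-h^2A=\gamma Z+w+B(\eta_1Z+\zeta_2)$, with
$$\eta_1=(\eta-\eta_0\gamma)/s=O(\theta v),\qquad \zeta_2=(\zeta-\eta_0w)/s=O(\theta v).$$
Multiply by $R$ and use $ZR=I+\mu R$. This yields (15), with $\beta=w+\gamma\mu$ and $\zeta_1=\zeta_2+\mu\eta_1$. The bounds on $\gamma-1$ and $\beta$ follow from their formulas. ∎

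### 3.3 Second order convergence estimates

Let $L_\perp=h^{-2}(X_1+X_2)$ be the negative horizontal difference Laplacian.

**Theorem 2.** *The following estimates hold for GMRES and SKS, for every $r_0$ and every $n\ge1$.*

*(a) Suppose that there is no Sommerfeld-like face and that $|h^{-2}e_1-k^2|\ge\delta_0>0$ on all modes. Then*
$$\|r_n\|\le\|\Phi(L_\perp)^nr_0\|,\qquad \Phi(\lambda)=\max\Big\{\frac{k^4h^2}{12\delta_0},\ \min\Big(\frac{h^2\lambda}2,\ \frac{22}{45}+\frac{k^2h^2}{12}\Big)\Big\}.$$

*(b) Suppose that there is a Sommerfeld-like face, normalized by (13), and that $k\ge1$. Then, with an absolute constant $C_0$,*
$$\|r_n\|\le(kh)^{-1/2}\|\Phi(L_\perp)^nr_0\|,\qquad
\Phi(\lambda)=\begin{cases}\dfrac{C_0k^5h^2}{\max(1,|k^2-\lambda|)},&\lambda\le2k^2,\\[3mm]\min\big(C_0h^2\lambda,\ \frac{22}{45}+C_0kh\big),&\lambda>2k^2.\end{cases}$$

*Proof.* (a) Put $Y=be_2-e_3/30$, so that $0\le Y\le be_1^2/3$. By (9), the eigenvalues of $E$ are
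$$d=\frac{t-\tau-Y}{e_1-t}.\tag{16}$$
If $Y\le t-\tau$, then $|d|\le k^4h^2/(12\delta_0)$.

Suppose that $Y>t-\tau$. Since $b<0.17$ and $t-\tau>0.08t^2$, we have $t-\tau\ge bt^2/3\ge Yt^2/e_1^2$. Thus $e_1>t$ and
$$0<-d\le Y(e_1+t)/e_1^2.$$
By (11), the right side is at most $2Y/e_1\le(a_p+a_q)/2$. It is also at most
$$\frac Y{e_1}+\frac{bt}3\le\frac{22}{45}+\frac t{45}+\frac{bt}3\le\frac{22}{45}+\frac t{12}.$$
This proves (a). We record that, for every pair $p\ne q$,
$$|d|\le\max\{k^4h^2/(12\delta_0),\ (a_p+a_q)/2\}.\tag{17}$$

(b) Fix a horizontal mode, with $\sigma=h^2\lambda$. Put $\rho=7k/\max(h^2,|\mu|)$ if $\sigma\le2t$, and $\rho=2/\sigma$ otherwise. Then $\|R\|\le\rho$ and $v\rho\ge1$. Introduce the diagonal matrix
$$D=I-B+\omega B,\qquad \omega=\min(1,\sqrt{v/\theta})\ge\sqrt\theta.$$
We claim that $\|DED^{-1}\|\le Cv^2\rho$. If $v\ge\theta$, then $D=I$ and the claim follows directly from Lemma 3. If $v<\theta$, Lemma 2 gives
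$$\|DRD^{-1}\|\le\|R\|+\omega^{-1}\|RB\|\le\rho+\sqrt{\rho/v}\le2\rho,$$
$$\|DBRD^{-1}\|\le\omega\|BR\|+\|BRB\|\le(\sqrt{v\rho}+1)/\theta\le2v\rho/\theta.$$
The claim again follows from Lemma 3. Consequently,
$$\|E^n\|\le\theta^{-1/2}(Cv^2\rho)^n.$$
For $\sigma\le2t$ we have $v^2\rho\le63k^5h^2/\max(1,|k^2-\lambda|)$. For $\sigma>2t$ we have $v^2\rho\le5h^2\lambda$.

It remains to obtain the bound $22/45+C\theta$ when $\sigma>2t$. On this mode,
$$E_0=(\gamma_0-1)I+\beta_0R_0,\qquad R_0=(X_3+\sigma)^{-1},$$
where $\gamma_0,\beta_0$ are the values of $\gamma,\beta$ at $t=0$. We have $|\gamma-\gamma_0|+|\beta-\beta_0|\le Ct\sigma$. Also, $R-R_0=R(2\mathrm i\theta B+t)R_0$ has norm at most $C\theta/\sigma^2$. Thus (15) gives
$$\|E-E_0\|\le C\theta\qquad\text{on the modes with }\sigma>2t.\tag{18}$$
Since $\|E_0\|\le22/45$, summation over the orthogonal horizontal modes completes the proof. ∎

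In case (a), estimate (2) holds unchanged in 3D for all data composed of horizontal modes with $\lambda\le k^4/(6\delta_0)$.

In case (b), all propagating modes converge with a factor of at most $C_0k^5h^2$. For $\lambda\le k^2/2$ this improves to $2C_0k^3h^2$. The mode $\lambda=0$ is the 1D Sommerfeld problem. If $k^5h^2$ is below a suitable absolute constant, then $\|r_n\|\le(kh)^{-1/2}2^{-n}\|r_0\|$ for all data.

### 3.4 Worst-case convergence

From now on $k$ is fixed and *admissible*. If there is a Sommerfeld-like face, this means $k\ge1$. Otherwise it means that $k^2$ is not an eigenvalue of $-\nabla^2$ with the given boundary conditions, so that $\delta_0$ can be chosen independently of small $h$. Constants may now depend on $k$.

**Theorem 3.** *For admissible $k$ and each fixed $n\ge1$,*
$$\lim_{h\to0}W_n=\frac1{T_n(34/11)}.$$
*Moreover, for all sufficiently small $h$ we have $\|E\|\le1/2$, and for every $n$ there is a residual polynomial $p_n$ of degree at most $n$ with*
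$$\|p_n(I+E)\|\le C\,6^{-n}.\tag{19}$$

*Proof.* We first show that
$$\|E-E_0\|=O(h),\quad\text{and}\quad \|E-E_0\|=O(h^2)\ \text{ if there is no Sommerfeld-like face}.\tag{20}$$
Without such a face, (16) gives
$$d+g=\frac{t-\tau-te_2/180-tg}{e_1-t}.$$
This is $O(h^2)$, by (11) and the bound $e_1/|e_1-t|\le1+k^2/\delta_0$. With such a face, use (18) for $\sigma>2t$. On the remaining modes, $\|E_0\|=O(h^2)$ by (11), and $\|E\|=O(h^{3/2})$ by Theorem 2(b).

By (11) and the continuity of $g$, the spectrum of $I+E_0$ lies in $J=[23/45,1]$ and becomes dense there. The Chebyshev residual polynomial of degree $n$ has maximum modulus $1/T_n(34/11)$ on $J$. With (20), this gives the upper bound for the limit.

Let $x_0,\dots,x_n$ be the extremal points of this polynomial in $J$, and let $l_0,\dots,l_n$ be the values at zero of their Lagrange basis polynomials. The signs of the $l_j$ alternate, so $\sum|l_j|=T_n(34/11)$. Choose orthonormal eigenvectors $v_j$ of $I+E_0$ whose eigenvalues tend to $x_j$, and put $r_0=\sum|l_j|^{1/2}v_j$.

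By (20), the Gram matrix of $r_0,\dots,(I+E)^nr_0$ tends to the moment matrix of the nodes $x_j$ with weights $|l_j|$, which is positive definite. Hence
$$\|r_n\|^2\to\min_{\deg p\le n,\ p(0)=1}\sum_j|l_j|\,|p(x_j)|^2\ge\frac1{\sum_j|l_j|}.$$
The inequality follows from $\sum l_jp(x_j)=1$ and the Cauchy–Schwarz inequality. Since $\|r_0\|^2=\sum|l_j|$, the limit is proved.

The bound $\|E\|\le1/2$ follows from (20). Since $34/11>(6+1/6)/2$, there is an integer $m$ with $T_m(34/11)>6^m$. For small $h$, the Chebyshev residual polynomial of degree $m$, evaluated at $I+E$, has norm at most $6^{-m}$. Its powers give (19). ∎

Thus no estimate with a positive power of $h$ can hold uniformly over all 3D data.

### 3.5 Convergence for smooth sources

In this subsection the four sides are Dirichlet, $f\in C^\infty(\overline\Omega)$ is not identically zero, and $U^{(0)}=0$. Constants may also depend on $f$.

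Let $F'$ be the vector of nodal values of $\tilde f$ in (10). The closures of [8] and the normalization (13) change $F'$ only on a non-Dirichlet top or bottom face, and there by $O(h)$. So
$$r_0=F,\qquad \|F-F'\|=O(h^{3/2}),\qquad \|F\|\to\|f\|_{L^2}>0,\tag{21}$$
and $F=F'$ for the Dirichlet problem.

**Definition 1.** On an edge of the cube, let $\partial_1,\partial_2$ be the two coordinate derivatives normal to that edge. Let $\ell$ be the smallest value of $p+q$ such that $\partial_1^{2p}\partial_2^{2q}f$ is not identically zero on some edge. The *edge index* of $f$ is $\nu(f)=2\ell+1$. If there are no such $p,q$, we put $\nu(f)=\infty$.

**Theorem 4.** *Let $k$ be admissible and let the sides be Dirichlet. Consider either of the following cases.*

*(a) The top and bottom are Dirichlet, and $\nu=\nu(f)<\infty$.*

*(b) Each of the top and bottom is Dirichlet, Neumann or Sommerfeld-like, $f$ is not identically zero on the vertical edges, and $\nu=1$.*

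*For all sufficiently small $h$, the GMRES residuals satisfy*
$$c^n\,h^{\min(2n,\nu)}\le\frac{\|r_n\|}{\|r_0\|}\le C\,6^{-n}\,h^{\min(2n,\nu)},\tag{22}$$
*with constants independent of $n$ and $h$. The upper bound holds for all $n\ge1$. The lower bound holds for $1\le n\le c/h$ in case (a), and for $1\le n\le c\log(1/h)$ in case (b). The same estimates hold for SKS with $2^{-n}$ in place of $6^{-n}$.*

*The upper bound in (b) does not require the condition on the vertical edges. If $\nu(f)=\infty$, the upper bound in (a) holds for each odd $\nu$, with $C$ depending on $\nu$.*

The proof uses an expansion of the discrete sine coefficients. For $1\le i,j<N$ put
$$F_{ij}(z)=h^2\sum_{l,m=1}^{N-1}\tilde f(lh,mh,z)\sin(i\pi lh)\sin(j\pi mh),$$
$$\Gamma_{ij}\chi(z)=\chi(0,0,z)-(-1)^i\chi(1,0,z)-(-1)^j\chi(0,1,z)+(-1)^{i+j}\chi(1,1,z).$$

**Lemma 4.** *Suppose that $\partial_x^{2p}\partial_y^{2q}f$ vanishes on the vertical edges whenever $p+q<\ell$, and let $\nu=2\ell+1$. Uniformly in $z$,*
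$$|F_{ij}|\le C\max(i,j)^{-1}\min(i,j)^{-\nu}.\tag{23}$$
*If $i,j\in[\Lambda,2\Lambda]$ with $\Lambda\ge1$, then*
$$F_{ij}=\frac{(-1)^\ell}{\pi^{\nu+1}}\sum_{p+q=\ell}\frac{\Gamma_{ij}\partial_x^{2p}\partial_y^{2q}f}{i^{2p+1}j^{2q+1}}+O\big(\Lambda^{-\nu-1}(\Lambda^{-1}+h^2\Lambda^2)\big).\tag{24}$$

*Proof.* Extend $f$ smoothly beyond the cube. For a function $\chi$ of one variable, let $S_i\chi=h\sum_{l=1}^{N-1}\chi(lh)\sin(i\pi lh)$. Summation by parts gives
$$\lambda_iS_i\chi=s_i\big(\chi(0)-(-1)^i\chi(1)\big)-S_i\delta^2\chi,\qquad s_i=h^{-1}\sin(i\pi h).$$
Apply this identity $\ell+1$ times in each horizontal variable. Since $s_i\le\pi i$ and $\lambda_i\ge4i^2$,
$$F_{ij}=\sum_{p,q=0}^{\ell}\frac{(-1)^{p+q}s_is_j}{\lambda_i^{p+1}\lambda_j^{q+1}}\,\Gamma_{ij}\delta_x^{2p}\delta_y^{2q}\tilde f+O\big(i^{-1}j^{-\nu-1}+i^{-\nu-1}j^{-1}\big).$$

The Taylor expansion of a central second difference contains only derivatives of even order, and so does (10). In both, two additional derivatives come with a factor $h^2$. Differentiation in $z$ preserves vanishing on a vertical edge. Hence, on these edges, $\delta_x^{2p}\delta_y^{2q}\tilde f$ is

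- $O(h^{2(\ell-p-q)})$ if $p+q<\ell$;
- $\partial_x^{2p}\partial_y^{2q}f+O(h^2)$ if $p+q=\ell$;
- $O(1)$ if $p+q>\ell$.

Estimate (23) follows because $h\le1/\min(i,j)$. For (24), use also $s_i\lambda_i^{-p-1}=(\pi i)^{-2p-1}(1+O(h^2i^2))$. ∎

*Proof of Theorem 4.* Write $\nu=2\ell+1$.

*Upper bound in case (a).* Index the sine modes by $(j_1,j_2,j_3)$, and let $j_*$ be the median of the three indices. By (17), $|d|\le Ch^2j_*^2$.

If $j_*\ge\Lambda$, then two of the indices are at least $\Lambda$. Apply (23) in those two directions and Parseval's identity in the third. The part of $F$ with $j_*\ge\Lambda$ then has squared norm at most
$$C\sum_{i\ge j\ge\Lambda}i^{-2}j^{-2\nu}\le C\Lambda^{-2\nu}.$$
Sum over $\Lambda=1,2,4,\dots$ up to $N$, and note that $2n\ne\nu$. For $1\le n\le\ell+1$ we obtain
$$\|E^nF\|^2\le C\sum_\Lambda(h\Lambda)^{4n}\Lambda^{-2\nu}\le Ch^{2\min(2n,\nu)}.$$
For larger $n$, use the residual polynomial $(1-x)^{\ell+1}p_{n-\ell-1}(x)$ from (19) for GMRES, and the bound $\|E\|\le1/2$ for SKS.

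*Upper bound in case (b).* By (11), $g\le\sum_{p<q}\sqrt{a_pa_q}$. Therefore
$$\|E_0F'\|^2\le3\sum_{p<q}\langle X_pX_qF',F'\rangle.$$
Set $F'$ equal to zero on the Dirichlet faces. Each term on the right is at most $h^3$ times the sum of squares of the undivided mixed first differences of $F'$ in the directions $p,q$. These differences are $O(1)$ at $O(N)$ places next to edges, $O(h)$ at $O(N^2)$ places next to faces, and $O(h^2)$ elsewhere. Hence $\|E_0F'\|\le Ch$. By (20) and (21), $\|EF\|\le Ch$. We conclude as in case (a), with $\ell=0$.

These arguments use only the vanishing assumptions on $f$. They therefore also prove the last two assertions of the theorem.

*A family of modes present in the data.* In case (a), permute the coordinates so that the minimum in Definition 1 is attained on a vertical edge. In case (b) this holds by assumption.

The operator $\Gamma_{ij}$ depends only on the parities of $i$ and $j$, and its four sign patterns are linearly independent. We can thus fix parities for which some $\Gamma_{ij}\partial_x^{2p}\partial_y^{2q}f$ with $p+q=\ell$ is not identically zero. Below, $i$ and $j$ always have these parities.

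Consider the eigenfunctions of $-d^2/dz^2$ with a Dirichlet condition at each Dirichlet end and a Neumann condition at each other end. They are complete. So one of them, $\phi$, makes the function
$$K(\xi_1,\xi_2)=\sum_{p+q=\ell}\xi_1^{-2p-1}\xi_2^{-2q-1}\int_0^1\phi\,\Gamma_{ij}\partial_x^{2p}\partial_y^{2q}f\,dz$$
not identically zero. Fix a square $\mathcal S\subset[1,2]^2$ on which $|K|\ge c$.

The nodal values of $\phi$ form an eigenvector of $X_3$ with eigenvalue $O(h^2)$. Let $\widehat F_{ij}$ be the coefficient of $F'$ along the normalized vector $\sin(i\pi x)\sin(j\pi y)\phi(z)$. The quadrature error in $z$ is $O(h)$. Hence (24) provides $\Lambda_0$ and $c_0\in(0,1/4]$ such that
$$|\widehat F_{ij}|\ge c\Lambda^{-\nu-1}\qquad\text{for }(i,j)\in\Lambda\mathcal S,\quad \Lambda_0\le\Lambda\le c_0N.\tag{25}$$

*The lower bound $c^nh^\nu$.* Take $\Lambda=c_0N$, and let $\Pi$ be the projector onto the horizontal modes in $\Lambda\mathcal S$. It commutes with $E$ and $E_0$. Put $\widetilde E=E$ in case (a) and $\widetilde E=E_0$ in case (b). By (20), the eigenvalues of $I+\widetilde E$ on the modes in (25) are
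$$x_{ij}=1-\frac{a_1a_2}{6(a_1+a_2)}+O(h^2),\qquad a_1=4\sin^2\frac{i\pi h}2,\quad a_2=4\sin^2\frac{j\pi h}2.$$
For fixed $j$, they decrease by at least $ch$ from one value of $i$ to the next.

There are $M\ge cN$ values of $i$. If $n+1\le M$, they contain $\lfloor M/(n+1)\rfloor$ disjoint arithmetic progressions of length $n+1$ and step $2\lfloor M/(n+1)\rfloor$. The eigenvalues $x_0,\dots,x_n\in[0,2]$ along one progression satisfy $|x_r-x_s|\ge c|r-s|/n$.

Let $p$ be a residual polynomial of degree at most $n$, and let $|p|_1\ge1$ be the sum of the moduli of its coefficients. Lagrange interpolation gives
$$|p|_1\le\Big(\frac{3n}c\Big)^n\sum_{s=0}^n\frac{|p(x_s)|}{s!\,(n-s)!}\le C^n\max_s|p(x_s)|.$$
Over all $j$ there are at least $cN^2/n$ such progressions. By (25), each contributes at least $cC^{-2n}|p|_1^2h^{2\nu+2}$ to the squared norm. Thus, for $1\le n\le c/h$,
$$\|p(I+\widetilde E)\Pi F'\|\ge c^n|p|_1h^\nu.\tag{26}$$
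In case (a) this gives $\|r_n\|\ge c^nh^\nu$.

In case (b), (23) gives $\|\Pi F'\|\le Ch$. By (20) and (21),
$$\|p(I+E)\Pi F-p(I+E_0)\Pi F'\|\le C^n|p|_1h^{3/2}.$$
For $n\le c\log(1/h)$ with a sufficiently small $c$, this is at most half the right side of (26). The lower bound in case (b) follows.

*The lower bound for $2n<\nu$.* This concerns only case (a) and finitely many $n$. Here $\phi$ is a multiple of $\sin(l\pi z)$ for a fixed integer $l$. For fixed $i,j$, formula (16) gives
$$\lim_{h\to0}h^{-2}d=\frac{k^4/12-\pi^4(i^2j^2+i^2l^2+j^2l^2)/6}{\pi^2(i^2+j^2+l^2)-k^2}.$$
This limit tends to $-\infty$ when $(i,j)\in\Lambda\mathcal S$ and $\Lambda\to\infty$. We can therefore fix $n+1$ modes, independent of $h$, that satisfy (25) and have distinct limits. Their coefficients in $F$ are bounded below, and their eigenvalues are separated by at least $ch^2$. Lagrange interpolation at these eigenvalues gives
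$$1=|p(0)|\le Ch^{-2n}\|p(I+E)F\|.$$
Together with (21), this completes the proof. ∎

Omitting the normalization (13) changes $E$ by $O(h)$ and $F$ by $O(h^{3/2})$ in norm. Estimates (20) and (21) remain valid, so Theorems 3 and 4 hold for the unnormalized equations as well.

## 4 Application to test problems

No new computations are reported in this section. We compare the theorems with the Dirichlet experiments of [8].

The quality of the preconditioner is measured in [8] by a number $\psi$, which is a two-grid estimate of the exponent of $h$ in the SKS ratio $\|r_2\|/\|r_1\|$. By Theorem 4(a), the exact exponent is $\min(4,\nu)-\min(2,\nu)$. All three of its possible values occur.

1. For $f=1$ we have $\nu=1$.

2. Let the solution be $u=x(1-x)y(1-y)z(1-z)$. Then $f$ vanishes on all edges, but $f_{xx}(0,0,z)=4z(1-z)$. Hence $\nu=3$.

3. The Dirichlet test of [8] has an integer $k$ and
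$$u=x^3(1-x)^3\,y(1-y)\cos(k\pi y)\,\sin(k\pi z).$$
All even $z$-derivatives of $f$ vanish on the top and bottom. On the vertical edges, $\partial_x^{2p}\partial_y^{2q}u$ vanishes unless $p\ge2$ and $q\ge1$. So $\partial_x^{2p}\partial_y^{2q}f$ vanishes there for $p+q\le1$, while $\partial_x^4f(0,0,z)=144\sin(k\pi z)$. Hence $\nu=5$.

Table 1 lists the resulting orders, which are the same for GMRES and SKS.

**Table 1. Exact orders of the residuals for the 3D Dirichlet problem, with admissible $k$ and $n$ fixed**

| Problem | $\nu$ | $n=1$ | $n=2$ | $n\ge3$ | Exponent estimated by $\psi$ |
|---|---|---|---|---|---|
| Constant source | 1 | $h$ | $h$ | $h$ | 0 |
| Polynomial solution | 3 | $h^2$ | $h^3$ | $h^3$ | 1 |
| Test of [8] | 5 | $h^2$ | $h^4$ | $h^5$ | 2 |

The last row agrees with the values $1.98\le\psi\le2.02$ in [8, Table 4]. The other rows show that this exponent depends on the source as well as on the preconditioned matrix. The number $0.49$ that recurs among the eigenvalue bounds in [8, Table 1] agrees with the limit $22/45$ of $\|E\|$.

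## 5 Conclusions

For the nonresonant 1D Dirichlet problem on fine grids, we have replaced the geometric estimates of [8, 9] by a superlinear estimate that is sharp up to a power of the iteration number.

In 3D, the factor $O(h^2)$ per iteration persists on bounded horizontal frequencies for all the boundary conditions considered, with a prefactor $(kh)^{-1/2}$ in the normalized Sommerfeld-like case. It cannot hold uniformly over all data. For the Dirichlet problem with a smooth source of finite edge index $\nu$, each iteration gains two powers of $h$ until the order $h^\nu$ is reached. No fixed number of further iterations improves that order.

Several questions remain open. We have not determined the exact order for Neumann or Sommerfeld-like ends when the source vanishes on the vertical edges, nor the dependence on $k$ of the constants in Theorems 1 and 4. Variable coefficients and Sommerfeld-like conditions on all six faces, which are used in the computations of [9], are also outside the present analysis.
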